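# Sparse Source Selection in Transfer Learning of Stochastic Kriging: An Exact Threshold for Gaussian Kernels and Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Transfer learning for stochastic kriging (SK) must decide which of $q$ source processes are related to a target. The existing guarantees assume that the unpenalized estimator converges at some rate, concern a local maximizer, and keep $q$ fixed. We remove these restrictions for the correctly specified model with Gaussian kernels, a scalar input, compact parameter ranges and a bounded number of informative sources. Our estimator is the global maximizer of the full likelihood with an $L_0$ penalty, with all kernel and noise parameters unknown. Suppose each process has at most $N$ observations on a regular design in a fixed interval. If $\log q\gg\log\log N$, the worst-case threshold for selection is reached exactly when a conditional mutual information per source equals $\log q$, and the estimator attains it. When the target and its informative sources have polynomially comparable sample sizes, this information has order $K^{1/2}$, $K$ or $K^2$ for fixed amplitudes, depending on the length scales, where $K\sim\log N/\log\log N$. If moreover $\log q=o(K^{1/2})$, fixed nondegenerate kernel parameters are estimated at rate $K^{-1/4}(\log K)^{1/2}$. In the first regime this is optimal up to the factor $(\log K)^{1/2}$.

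**Index Terms**—Stochastic kriging, Negative transfer, Fixed-domain asymptotics, Penalized likelihood, Mutual information

## Nomenclature

| Symbol | Meaning |
|---|---|
| $q$ | Number of sources |
| $S$, $s$ | Set of informative sources, and a bound on its size |
| $t$, $r$ | The individual target replication, and the remaining ones |
| $N_j$, $N$ | Number of observations of process $j$, and a common upper bound |
| $D$, $K$ | $D=\lceil\log N\rceil$, and the solution of $K^K=N$ |
| $y_j$ | Vector of sample means of process $j$ |
| $\alpha_i,\beta_i$ | Amplitude and length scale of the transfer kernel of source $i$ |
| $\gamma$ | Penalty per selected source |
| $\mathcal I_A$ | Information that the sources in $A$ add about the target |

## 1 Introduction

Stochastic kriging [1] models replicated functional responses as a Gaussian process plus replication noise. Yao, Wu, Li and Wang [2] extended it to predict a single replication of a data-scarce target by borrowing from source processes. Unrelated sources can damage such predictions, so their method penalizes the amplitudes that link the sources to the target.

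Two theorems in [2] support the method. The first says that if the unpenalized maximum likelihood estimator converges at a rate $r_N$, then some local maximizer of the penalized likelihood also converges. The second says that, under conditions on the penalty, this maximizer removes the non-informative sources with probability tending to one. Neither identifies $r_N$. They also leave open how weak a useful source may be, and how many candidates can be screened.

These questions are delicate when the inputs fill a fixed interval, as in the experiments of [2]. The data then come from one smooth sample path per process, and the covariance matrix is very badly conditioned.

In this paper we keep the model and likelihood of [2], with Gaussian kernels, and charge a fixed penalty for each selected source. We assume compact parameter ranges and a bounded number of informative sources. The contributions are as follows.

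- **An exact selection threshold.** For regular designs and $\log q\gg\log\log N$, the global maximizer recovers the informative sources once an explicit information $\mathcal I_*$ exceeds $(1+\varepsilon)\log q$. Below $(1-\varepsilon)\log q$, every method fails in the worst case. The same holds for arbitrary designs on the real line when $\log q\gg\log N$.
- **Three regimes.** For regular designs in which the target and its informative sources have polynomially comparable sample sizes, we find the order of $\mathcal I_*$. The largest feasible $\log q$ has order $K^{1/2}$, $K$ or $K^2$. For a common length scale we also find the leading constant.
- **An estimation rate that is proved rather than assumed.** In that setting, with fixed nondegenerate kernels and $\log q=o(\sqrt K)$, the rate is $K^{-1/4}(\log K)^{1/2}$. In the first regime no estimator can beat $K^{-1/4}$.

Section 2 reviews related work and formulates the problem. Section 3 states the main results, Section 4 works out a common length scale, and Section 5 concludes. All proofs are in the supplementary materials after the references.

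## 2 Preliminaries and Problem Formulation

### 2.1 Related works

The closest results are those of [2] and its predecessors for convolution processes [3], [4], [5]. They follow the local argument of Fan and Li [6], starting from an assumed convergence rate. Chen, Fan and Wang [7] bound the Fisher information for cross-output dependence in separable and coregionalization models.

For a single process with a Gaussian kernel and i.i.d. noise, Qaqish, Banerjee and Li [8] give a sharp fixed-domain theory. In one dimension, the variance and length scale are estimated at the optimal rates $K^{-1/2}$ and $K^{-3/2}$. The scale $K$ and the recovery of Taylor coefficients, both used here, appear in their work. They do not treat several outputs or selection. We show that transfer amplitudes can be harder to estimate than either of their parameters.

The form of our threshold comes from the analogy between support recovery and multiple-access channels, developed for independent measurements by Jin, Kim and Rao [9] and Scarlett and Cevher [10]. Our converse is the standard change-of-measure argument from that literature. Mutual information also governs Gaussian database alignment [11], including when the joint law is unknown and many independent rows are available [12]. Reaching capacity without knowing the channel is the aim of universal decoding [13], and a penalty of $\log q$ per variable goes back to Foster and George [14]. What is new here is that the threshold survives when all parameters are fitted to one strongly dependent realization.

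### 2.2 Problem formulation

Let $Z_1,\dots,Z_q,Z_r,Z_t$ be independent white noises on $\mathbb R$. As in [2], the mean trends are

$$
\begin{aligned}
f_i&=g_{ii}*Z_i,\qquad 1\le i\le q,\\
f_r&=\sum_{i=1}^q g_i*Z_i+g_{rr}*Z_r,\\
f_t&=\sum_{i=1}^q g_i*Z_i+g_{rt}*Z_r+g_{tt}*Z_t .
\end{aligned}\tag{1}
$$

Each kernel has its own amplitude $\alpha$ and length scale $\beta$, carrying the kernel's subscripts. The kernel and its Fourier transform are

$$
g(x)=\frac{\alpha}{2\sqrt{\pi\beta}}e^{-x^2/(2\beta^2)},\qquad \hat g(\omega)=\alpha\sqrt{\beta/2}\,e^{-\beta^2\omega^2/2}.
$$

The informative sources are $S=\{i:\alpha_i\ne0\}$.

Process $j$ is observed at finitely many deterministic sites. Let $R_j(x)$ be the set of replications observed at site $x$. Put $m_j(x)=|R_j(x)|\ge1$ and $N_j=\sum_xm_j(x)$. The noise is Gaussian, independent of the trends, and independent across replications. Within a replication it has variance $\sigma_j^2$ and equicorrelation $\rho_j$. Thus $y_j$ equals $f_j$ at the sites plus noise with covariance

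$$
\sigma_j^2\{(1-\rho_j)M_j^{-1}+\rho_jH_j\},\qquad M_j=\operatorname{diag}(m_j(x)),\quad H_j(x,x')=\frac{|R_j(x)\cap R_j(x')|}{m_j(x)m_j(x')}. \tag{2}
$$

We write $\theta$ for all parameters, $\theta^*$ for their true value, and $L(\theta)$ for the log-likelihood of all sample means.

### 2.3 Challenges

A local expansion of $L$ faces two obstacles. The length scale $\beta_i$ is not identifiable when $\alpha_i=0$, and the identifiable parameters are learned at very different rates. In addition, the Huber-smoothed penalty implemented in [2] has zero slope at the origin, so it lacks the kink that produces exact zeros in [6].

A direct global argument is too crude. Discretizing the parameters costs a multiple of $\log N$ in the likelihood, whereas a source may carry information of order only $\sqrt K$. We reduce this cost to $\log\log N$.

## 3 Model Development

Fix $B>2$ and integers $s\ge1$, $\kappa\ge4$. We use the following assumptions.

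- **A1** All length scales, all $\sigma_j$, and $\alpha_{ii},\alpha_{rr},\alpha_{tt}$ lie in $[1/B,B]$. Also $\rho_j\in[1/B,1-1/B]$ and $|\alpha_i|,|\alpha_{rt}|\le B$.
- **A2** At most $s$ of the $\alpha_i$ are nonzero.
- **A3** (Regular design) All sites lie in $[-1,1]$. For every $j$, at most $\kappa$ eigenvalues of $M_j^{1/2}H_jM_j^{1/2}$ exceed $D^\kappa$. Every process is either *scarce*, meaning $N_j\le D^\kappa$, or *dense*, meaning that each subinterval of length $1/(2D^2)$ holds at least $D^{-\kappa}N_j$ of its observations.
- **A4** Call process $j$ *rich* if $N_j\ge N^{1/\kappa}$. Process $r$ and the sources in $S$ are rich, and $t$ is either rich or has at most $\kappa$ observations. The set $S$ and the kernel parameters of these processes, except possibly the $\alpha_i$, do not depend on $N$. Also $\alpha_{rt}\neq0$.

For large $N$, A3 holds if each process has equally spaced sites across the interval and at most $\kappa$ replications. The sample sizes, and the subsets of sites visited by each replication, may be arbitrary. The eigenvalue condition also allows any number of replications with at most $\kappa$ distinct site patterns, since then $\operatorname{rank}H_j\le\kappa$.

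Under A3 we put $\Lambda=\log D$. For any other design on $\mathbb R$ we put $\Lambda=\log(Dn_0)$, where $n_0\le N$ is the largest number of observations of one process in a unit interval.

Positive constants $c,C$ may change from line to line. They depend only on $B,s,\kappa,\varepsilon$ and, where A4 is used, on the kernel parameters held fixed. Every statement is for $N$ larger than a constant of the same kind.

### 3.1 Penalized estimation and a uniform likelihood bound

Let $\hat\theta$ be any global maximizer of

$$
L(\theta)-\gamma\,\#\{i:\alpha_i\ne0\}\quad\text{subject to A1 and A2}, \tag{3}
$$

and let $\hat S=\{i:\hat\alpha_i\ne0\}$. A maximizer exists by compactness and upper semicontinuity.

A *block* $J$ is a set of at most $s+2$ processes. Its marginal law depends on the parameters of its members and on at most $s$ pairs $(\alpha_i,\beta_i)$ from outside sources. We let all of these vary freely within A1. This gives a *block model*, indexed by a box whose dimension $p$ is bounded in terms of $s$.

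Write $\Omega_\theta$ and $L_J(\theta)$ for the covariance and log-likelihood of the block. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Omega_{\theta'}^{-1}\Omega_\theta$, define

$$
\Delta(\theta,\theta')=\sum_l\min\{|\log\lambda_l|,\ \log^2\lambda_l\}.
$$

**Lemma 1** *(Uniform likelihood bound) Assume A1 and A2, and let $0<\varepsilon<1$. For every block and every $u\ge0$,*

$$
P\Big(\sup_\theta\{L_J(\theta)-L_J(\theta^*)+c\Delta(\theta,\theta^*)\}>u+C\Lambda\Big)\le e^{-(1-\varepsilon)u}.
$$

The proof is in Section B.

*Remarks on Lemma 1:* Under A3, fitting all the parameters of a block gains only $O_p(\log\log N)$. The tail exponent is arbitrarily close to one, which gives the exact constant below. The key step shows that two covariances of this model cannot differ greatly in one direction without differing greatly in many.

### 3.2 Properties for dealing with negative transfer

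For nonempty $A\subseteq S$, let $\mathcal I_A$ be the mutual information between $y_A$ and $(y_{S\setminus A},y_r,y_t)$:

$$
\mathcal I_A=\frac12\log\frac{\det\operatorname{Cov}(y_A)\,\det\operatorname{Cov}(y_{S\setminus A},y_r,y_t)}{\det\operatorname{Cov}(y_S,y_r,y_t)},\qquad 
\mathcal I_*=\min_{A}\frac{\mathcal I_A}{|A|}.
$$

Set $\mathcal I_*=\infty$ if $S$ is empty. Since the sources are independent, $\mathcal I_A$ is also the information between $y_A$ and the target given $y_{S\setminus A}$. The chain rule gives $\mathcal I_A\ge\mathcal I_{\{i\}}$ for $i\in A$, so

$$
s^{-1}\min_{i\in S}\mathcal I_{\{i\}}\le\mathcal I_*\le\min_{i\in S}\mathcal I_{\{i\}}. \tag{4}
$$

Under A4, define $\nu_i=b-\beta_i^2$, where

$$
b=\begin{cases}\max\{\beta_{rr}^2,\ \beta_{tt}^2+(\beta_{rr}^2-\beta_{rt}^2)_+\}&\text{if $t$ is rich and } g_{rt}\ne g_{rr},\\ \beta_{rr}^2&\text{otherwise.}\end{cases}
$$

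A negative $\nu_i$ means that the transferred component is smoother than the target's own variation.

**Theorem 1** *(Parameter estimation consistency) Assume A1–A4 with $t$ rich. Let $\vartheta$ collect the parameters of $g_{rr},g_{rt},g_{tt}$ and of $g_{ii},g_i$ for $i\in S$, and suppose its true value $\vartheta^*$ is fixed. If $\gamma$ satisfies (5) below and $\gamma=o(\sqrt K)$, then $P(\hat S=S)\to1$ and*

$$
\|\hat\vartheta-\vartheta^*\|=O_p\big(K^{-1/4}\sqrt{\log K}\big).
$$

*Conversely, let $i\in S$ have $\nu_i<0$. Every estimator of $\alpha_i$ errs by at least $cK^{-1/4}$ with probability at least $3/8$, either at $\theta^*$ or after $\alpha_i^*$ is moved toward zero by $2cK^{-1/4}$.*

The proof is in Section C. For fixed $q$, the setting of [2], one may take $\gamma=(\log\log N)^2$. The converse shows that when some $\nu_i<0$, a locally uniform rate $r_N$ in [2] cannot exceed order $(\log N/\log\log N)^{1/4}$.

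**Theorem 2** *(Exact threshold for resolving negative transfer) Assume A1 and A2, and let $0<\varepsilon<1$.*

*(i) There is a constant $C_*$ such that, if*

$$
\gamma\ge(1+\varepsilon)\log q+C_*\Lambda \tag{5}
$$

*and $\mathcal I_*\ge(1+\varepsilon)\gamma$, then $P(\hat S=S)\ge1-Ce^{-\Lambda}$.*

*(ii) Fix any target and informative sources, with their designs and parameters, such that $\mathcal I_*\le(1-\varepsilon)\log q$. The other sources can be chosen as independent copies of informative ones so that the following holds. For every selection rule there is a labelling of the sources under which it returns the informative set with probability at most $Cq^{-\varepsilon^2/16}$. This is true even for rules that know all parameters up to labelling.*

The proof is in Section D. When $\Lambda=o(\log q)$, the two parts meet at $\mathcal I_*=\log q$. Unknown kernels, unknown noise correlation and unknown $|S|$ then cost nothing to first order. Part (i) retains every informative source as well as excluding all others. It needs no relation between the sample sizes of different processes.

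**Theorem 3** *(Three regimes) Assume A1–A4 and let $i\in S$. Uniformly in the transfer amplitudes,*

$$
\begin{array}{ll}
c\alpha_i^2\sqrt K-C\le\mathcal I_{\{i\}}\le C\alpha_i^2\sqrt K+C&\text{if }\nu_i<0,\\[2pt]
c\alpha_i^2K-C\le\mathcal I_{\{i\}}\le C\alpha_i^2K+C&\text{if }\nu_i=0,\\[2pt]
cK\log(1+\alpha_i^2e^{cK})-C\le\mathcal I_{\{i\}}\le CK\log(1+\alpha_i^2e^{CK})+C&\text{if }\nu_i>0.
\end{array}
$$

The proof is in Section E. Let $q\ge\log N$, and take $\gamma$ to be a sufficiently large multiple of $\log q$. By (4) and Theorems 2 and 3, the estimator succeeds if every informative source satisfies the middle column below. Every rule fails in the worst case if one informative source satisfies the last column.

| Regime | Success | Failure |
|---|---|---|
| $\nu_i<0$ | $\alpha_i^2\ge C\log q/\sqrt K$ | $\alpha_i^2\le c\log q/\sqrt K$ |
| $\nu_i=0$ | $\alpha_i^2\ge C\log q/K$ | $\alpha_i^2\le c\log q/K$ |
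| $\nu_i>0$ | $\alpha_i^2\ge e^{-cK}$ and $\log q\le cK^2$ | $\alpha_i^2\le e^{-CK}$ or $\log q\ge CK^2$ |

In the first two regimes, $q=N^\delta$ candidates are too many for every $\delta>0$. In the third, $q$ may grow faster than any power of $N$.

Measuring the individual replication can change the regime. Suppose $\beta_{rr}<\beta_i<\beta_{tt}$ and $g_{rt}\ne g_{rr}$. Then $\nu_i<0$ when $t$ has only a few observations, and $\nu_i>0$ when it is rich.

## 4 Case Study: A Common Length Scale

When the true length scales agree, the threshold has a closed form. The estimator (3) is not told that they agree.

**Theorem 4** *Assume A1–A4, and suppose all kernels of the target and its informative sources have the same length scale. For a fixed $\zeta\in(0,1]$, suppose $N_r,N_t=N^{\zeta+o(1)}$ and $N_i\ge N^{\zeta-o(1)}$ for $i\in S$. Put*

$$
h_0=\frac1{\alpha_{rr}^2}+\frac{(\alpha_{rt}-\alpha_{rr})^2}{\alpha_{rr}^2\alpha_{tt}^2}.
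$$

*Then, uniformly in the transfer amplitudes,*

$$
\mathcal I_A=(1+o(1))\,\frac{\zeta K}{2}\log\Big(1+h_0\sum_{i\in A}\alpha_i^2\Big)+O(1).
$$

The proof is in Section F. For $\log\log N\ll\log q\ll K$, Theorem 2 therefore places the exact threshold at

$$
\min_{i\in S}\alpha_i^2\sim\frac{2\log q}{h_0}\cdot\frac{\log\log N_r}{\log N_r}.
$$

To first order, source samples larger than the target's do not lower this threshold. The second term of $h_0$ is the gain from modeling the individual replication separately.

## 5 Conclusion

For the Gaussian-kernel model of [2] with boundedly many informative sources, $L_0$-penalized likelihood attains the exact worst-case selection threshold whenever $\Lambda=o(\log q)$. On a fixed interval, under A3 and A4, a comparison of length scales decides which of three regimes applies.

Several questions remain open. For fixed $q$, our sufficient condition asks for information of order $\Lambda$, which may be more than is needed. Theorem 1 leaves a gap of $\sqrt{\log K}$. We do not treat growing $s$, other kernels or misspecification. Finally, (3) involves $O(q^s)$ nonconvex fits, and we give no guarantee for local optimization.

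## References

[1] B. Ankenman, B. L. Nelson, and J. Staum, "Stochastic kriging for simulation metamodeling," *Oper. Res.*, vol. 58, 2010.

[2] J. Yao, J. Wu, Y. Li, and C. Wang, "Transfer learning of stochastic kriging for individualized prediction," *IEEE TPAMI*, 2025, doi:10.1109/TPAMI.2025.3607773.

[3] R. Kontar, G. Raskutti, and S. Zhou, "Minimizing negative transfer of knowledge in multivariate Gaussian processes: A scalable and regularized approach," *IEEE TPAMI*, vol. 43, no. 10, 2021.

[4] X. Wang, C. Wang, X. Song, L. Kirby, and J. Wu, "Regularized multi-output Gaussian convolution process with domain adaptation," *IEEE TPAMI*, vol. 45, no. 5, 2023.

[5] M. Li and R. Kontar, "On negative transfer and structure of latent functions in multi-output Gaussian processes," arXiv:2004.02382.

[6] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

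[7] Z. Chen, J. Fan, and K. Wang, "When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling," arXiv:2607.06832.

[8] A. Qaqish, S. Banerjee, and D. Li, "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel," arXiv:2610.10080.

[9] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888.

[10] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," arXiv:1903.01422.

[12] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029.

[13] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

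[14] D. P. Foster and E. I. George, "The risk inflation criterion for multiple regression," *Ann. Statist.*, vol. 22, 1994.

[15] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, 1995.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Supplementary Materials

### A. Basic estimates

Two kernels acting on the same white noise contribute

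$$
\alpha\alpha'\sqrt{\frac{\beta\beta'}{8\pi(\beta^2+\beta'^2)}}\exp\Big(-\frac{x^2}{2(\beta^2+\beta'^2)}\Big) \tag{6}
$$

to the covariance at lag $x$.

Fix a block, and let $F_\theta(\omega)$ be the spectral density matrix of its trends. Each entry is a sum of boundedly many terms $a e^{-a'\omega^2}$ with $|a|\le C$ and $c\le a'\le C$. Moreover,

$$
F_\theta(\omega)\succeq ce^{-C\omega^2}I. \tag{7}
$$

To see this, keep only the contributions of $Z_j$ for $j\in J$. Their transfer matrix is triangular, with bounded entries and diagonal entries $\hat g_{jj}\ge ce^{-C\omega^2}$.

For a real weight vector $w=(w_j)_{j\in J}$ on the sites, define

$$
Q_\theta(w)=w^T\Omega_\theta w,\qquad |w|_0^2=\sum_jw_j^TM_j^{-1}w_j,
$$

$$
\hat w_j(z)=\sum_xw_j(x)e^{\mathrm izx},\qquad e_{\theta,w}(z)=\hat w(-z)^TF_\theta(z)\hat w(z).
$$

Then $Q_\theta(w)$ equals $\int_{\mathbb R} e_{\theta,w}$ plus a noise term. By (2) and A1, the noise term is within constant factors of $|w|_0^2+\sum_jw_j^TH_jw_j$. Together with Cauchy–Schwarz, this gives

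$$
Q_\theta(w)\ge c|w|_0^2,\qquad \|w_j\|_1^2\le N_j|w|_0^2 . \tag{8}
$$

Under A3, the noise term is at most $CD^\kappa|w|_0^2$ on a subspace $\mathcal W$ of codimension at most $\kappa'=(s+2)\kappa$. This subspace does not depend on $\theta$.

Let $f$ be a trend or one of its components, and let $T_kf$ be its Taylor polynomial at zero of degree less than $k$. The spectral moments give $E f^{(k)}(x)^2\le C^{k+1}k!$. The integral form of the remainder then gives, for $X\ge1$, $|x|\le X$ and $0\le l<k$,

$$
E\big[(f-T_kf)^{(l)}(x)\big]^2\le k^{2l}(CX^2/k)^k. \tag{9}
$$

We often use $e^{CK}=N^{o(1)}$, $K=o(D)$ and $\log D\sim\log K$.

**Lemma 2** *(Spectral localization) Suppose the sites lie in $[-1,1]$ and $Q_\theta(w)=1$. Then $|\hat w(z)|^2\le e^{CK+C\sqrt K|z|}$ on $\mathbb C$. For real $\omega$ we have $e_{\theta,w}(\omega)\le C\sqrt K$, and $e_{\theta,w}(\omega)\le e^{-c\omega^2}$ when $|\omega|\ge C\sqrt K$.*

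*Proof.* Let $k=2\lceil K\rceil$, so that $k^{k/2}\ge N$. Let $\pi$ be the Taylor polynomial of $\hat w$ of degree less than $k$. By (8),

$$
|\hat w(z)-\pi(z)|\le\|w\|_1\sum_{l\ge k}\frac{|z|^l}{l!}\le\|w\|_1k^{-k/2}e^{\sqrt k|z|}\le CN^{-1/2}e^{\sqrt k|z|}.
$$

With (7), this gives $\int|\pi|^2e^{-C\omega^2}d\omega\le C'$. Cauchy's estimate for the generating function $e^{uz-u^2/2}$ on $|u|=\sqrt l$ bounds the Hermite polynomials by

$$
|\mathrm{He}_l(z)|/\sqrt{l!}\le e^{\sqrt l|z|+l/2}.
$$

Expanding $\pi$ in the rescaled orthonormal Hermite basis proves the first claim. Consequently, for $|\operatorname{Im}z|\le\sqrt K$,

$$
|e_{\theta,w}(z)|\le\exp\{CK+C\sqrt K|\operatorname{Re}z|-c(\operatorname{Re}z)^2\},
$$

which proves the tail bound.

Put $\chi(x)=\int e^{\mathrm i\omega x}e_{\theta,w}(\omega)d\omega$. Since $e_{\theta,w}\ge0$ on $\mathbb R$, we have $|\chi|\le1$. Shifting the contour by $\pm\mathrm i\sqrt K$ gives $|\chi(x)|\le e^{CK-\sqrt K|x|}$. Hence $\int|\chi|\le C\sqrt K$, and Fourier inversion finishes the proof. ∎

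**Lemma 3** *(Polynomial functionals) Assume A3, and let $j$ be dense and $1\le k\le D$. Let $\ell$ be a linear functional on polynomials of degree less than $k$, with $|\ell(\pi)|\le L_0\|\pi\|_\infty$ for the supremum norm on $[-1,1]$. There is a weight vector $w$ on the sites of $j$, linear in $\ell$ and independent of $\theta$, such that*

$$
|w|_0^2\le4L_0^2D^\kappa/N_j,\qquad E\big[w\cdot f_j-\ell(T_kf_j)\big]^2\le4L_0^2D^\kappa(C/k)^k.
$$

*Proof.* Put $\|u\|_j^2=N_j^{-1}\sum_xm_j(x)u(x)^2$. Markov's inequality $\|\pi'\|_\infty\le D^2\|\pi\|_\infty$ shows that $|\pi|\ge\|\pi\|_\infty/2$ on a subinterval of length $1/(2D^2)$. Hence $\|\pi\|_\infty\le2D^{\kappa/2}\|\pi\|_j$.

Let $\Pi$ be the least-squares projection onto these polynomials in $\|\cdot\|_j$, and define $w\cdot u=\ell(\Pi u)$. Then $|w\cdot u|\le2L_0D^{\kappa/2}\|u\|_j$. Duality gives the first bound. Taking $u=f_j-T_kf_j$ and using (9) gives the second. ∎

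The next lemma is a random-function version of least-squares extrapolation [15]. We write $\operatorname{sd}$ for standard deviation.

**Lemma 4** *(Extrapolation) Assume A3, and let the block consist of rich processes. Put $X=c_0\sqrt K$ for a small constant $c_0$. There is a linear map $\mu\mapsto w(\mu)$ from tuples of finite signed measures to weight vectors, acting separately on each process and independent of $\theta$, such that whenever $w(\mu)\in\mathcal W$,*

$$
\operatorname{sd}\Big(w(\mu)\cdot y-\sum_j\int f_j\,d\mu_j\Big)\le\sum_j\Big\{e^{-cK}|\mu_j|(\mathbb R)+C|\mu_j|(\mathbb R\setminus[-X,X])\Big\}.
$$

*Proof.* Rich processes are dense for large $N$. Take $k=\lfloor K/(2\kappa)\rfloor$ and $\ell(\pi)=\pi(x)$ with $|x|\le X$. Chebyshev's growth bound allows $L_0=(2X)^k$ in Lemma 3.

For $c_0\le1/2$ we have $L_0^2\le N^{1/(2\kappa)}$. The resulting vector $w_{j,x}$ thus satisfies $|w_{j,x}|_0^2\le4D^\kappa N^{-1/(2\kappa)}\le e^{-K}$. By Lemma 3 and (9), for small $c_0$,

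$$
E[w_{j,x}\cdot f_j-f_j(x)]^2\le CD^\kappa(CX^2/k)^k\le e^{-cK}.
$$

Set $w_j(\mu)=\int_{-X}^Xw_{j,x}\,d\mu_j(x)$. The claim follows from Minkowski's inequality and the noise bound on $\mathcal W$. ∎

### B. Proof of Lemma 1

**Lemma 5** *(No isolated large eigenvalue) For each integer $m\ge1$ there is $C_m\ge1$ such that, for large $N$ and all $\theta,\theta'$ in a block model,*

$$
\max_l|\log\lambda_l|\le C_m\Lambda+\Delta(\theta,\theta')/m .
$$

*Proof.* First consider a general design. Let $u_k$ be the $\ell_1$ mass of $w$ in $[k,k+1)$. By (6),

$$
\int e_{\theta,w}\le C\sum_{k,k'}e^{-c(k-k')^2}u_ku_{k'}\le C\sum_ku_k^2\le Cn_0|w|_0^2.
$$

So $Q_\theta\le Cn_0Q_{\theta'}$, which suffices when $\Lambda=\log(Dn_0)$.

Now assume A3, and let constants depend on $m$. By symmetry it suffices to bound $\log R$, where $R=\lambda_1$. We may assume that $R$ exceeds a large power of $D$. Choose $w$ with $Q_{\theta'}(w)=1$ and $Q_\theta(w)=R$. The two noise terms are comparable, so $\int e_{\theta,w}\ge R/2$. We shall produce more such directions by differentiating the trends.

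*Step 1: derivative weights.* Let $n=m+\kappa'$ and $0\le l\le n$. For dense $j$, let $w_j^{(l)}$ be given by Lemma 3 with $k=D$ and $\ell(\pi)=\sum_xw_j(x)\pi^{(l)}(x)$. Markov's inequality and (8) allow $L_0=CD^{2l}\sqrt{N_j}$. Thus $|w_j^{(l)}|_0\le D^C$. By Lemma 3 and (9), the mean square of

$$
w_j^{(l)}\cdot f_j-w_j\cdot f_j^{(l)}
$$

is at most $D^CN(C/D)^D\le1$. For the other $j$, which are scarce, set $w_j^{(l)}=0$. The same mean square is then at most $C\|w_j\|_1^2\le CD^\kappa$.

For a unit vector $a\in\mathbb R^{n+1}$, put $w_a=\sum_la_lw^{(l)}$ and $\pi_a(\omega)=\sum_la_l(\mathrm i\omega)^l$. If $w_a\in\mathcal W$, the preceding bounds give

$$
\Big|Q_{\tilde\theta}(w_a)^{1/2}-\Big(\int|\pi_a|^2e_{\tilde\theta,w}\Big)^{1/2}\Big|\le D^C\qquad\text{for }\tilde\theta\in\{\theta,\theta'\}. \tag{10}
$$

*Step 2: comparing variances.* Lemma 2 gives $\int|\pi_a|^2e_{\theta',w}\le D^C$. Hence $Q_{\theta'}(w_a)\le D^C$.

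For a lower bound under $\theta$, factor $\pi_a(\omega)=a_*\prod_z(\omega-z)$ over its roots. Expanding the product shows that $|a_*|\prod_z\max(1,|z|)\ge2^{-n}$. Suppose $|\omega|\le D$ and $\omega$ is at distance at least $1/D$ from every root. Then $|\omega-z|/\max(1,|z|)\ge1/(2D^2)$ for each root, so $|\pi_a(\omega)|\ge(4D^2)^{-n}$.

By Lemma 2, the excluded frequencies contribute at most $CR\sqrt K/D+CRe^{-cD^2}\le R/4$ to $\int e_{\theta,w}$. Therefore

$$
\int|\pi_a|^2e_{\theta,w}\ge(4D^2)^{-2n}R/4.
$$

As $R$ exceeds a large power of $D$, (10) gives $Q_\theta(w_a)\ge RD^{-C}$.

*Step 3: counting directions.* The condition $w_a\in\mathcal W$ leaves at least $m$ dimensions. By the last bound, $a\mapsto w_a$ is injective there. The Courant–Fischer theorem gives $\lambda_m\ge RD^{-C}\ge e$. Hence $\Delta\ge m(\log R-C\log D)$. ∎

The proof of Lemma 1 uses two published facts.

- *Warren's bound* [16, Corollary 2.1]. A list of $k\ge p$ real polynomials of degree at most $d$ in $p$ variables has at most $(8edk/p)^p$ sign patterns in $\{-,0,+\}^k$.
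- *The Hanson–Wright inequality* [17]. For standard normal $z$, symmetric $A$ and $x\ge1$, we have $P(|z^TAz-\operatorname{tr}A|>Cx\|A\|_F)\le e^{-x}$.

Splitting into shells follows [18]. Covering polynomial images in terms of their degree is a classical idea [19].

*Proof of Lemma 1.* Put $\Omega_*=\Omega_{\theta^*}$, $V_\theta=\Omega_*^{-1/2}\Omega_\theta\Omega_*^{-1/2}$ and $A_\theta=V_\theta^{-1}-I$. For $v=1,2,\dots$, let

$$
\Theta_v=\{\theta:v-1\le\Delta(\theta,\theta^*)<v\},\qquad G=Cv\exp(C_m\Lambda+v/m)\ge vD .
$$

The integer $m$ is chosen in Step 3. By Lemma 5, on $\Theta_v$ the norms $\|V_\theta\|$, $\|V_\theta^{-1}\|$, $\|V_\theta-I\|_F$ and $\|A_\theta\|_F$ are all at most $G$.

*Step 1: covering.* Let $0<\delta\le1$. By (2) and (6), the entries of $\Omega_\theta$ are holomorphic and bounded on a fixed complex neighborhood of the parameter box, uniformly in the sites. Their tensor Chebyshev coefficients therefore decay geometrically. Truncation at total degree $d$ has entrywise error at most $Ce^{-cd}$.

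The matrices have order at most $CN$, and $\Omega_*\succeq(c/N)I$. Hence a matrix polynomial in $\theta$ of degree $d=\lceil C\log(N/\delta)\rceil\le CG/\delta$ approximates $V_\theta-I$ within $\delta/4$ in Frobenius norm.

The values of this polynomial span a space of dimension $n\le(d+1)^p$. Its coordinates in an orthonormal basis are polynomials of degree at most $d$, bounded by $G+1$ on $\Theta_v$. Compare each coordinate with every point of a grid of mesh $\delta/(2\sqrt n)$ covering $[-G-1,G+1]$. This uses at most $Cn^{3/2}G/\delta$ polynomials. Two points of $\Theta_v$ with the same sign pattern satisfy $\|V_\theta-V_{\theta'}\|_F\le\delta$.

Also $\|A_\theta-A_{\theta'}\|_F\le G^2\|V_\theta-V_{\theta'}\|_F$. Apply the above with $\delta/G^2$ and use Warren's bound. It follows that $\{A_\theta:\theta\in\Theta_v\}$ contains a $\delta$-net of size at most $(G/\delta)^{C_1}$. The exponent $C_1$ does not depend on $m$.

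*Step 2: chaining.* With $z=\Omega_*^{-1/2}y_J$ and $A=A_\theta$,

$$
L_J(\theta)-L_J(\theta^*)=-\tfrac12(z^TAz-\operatorname{tr}A)-\tfrac12\{\operatorname{tr}A-\log\det(I+A)\}. \tag{11}
$$

The expression in braces has gradient $(I+A)^{-1}A$. It is therefore $G^2$-Lipschitz on the convex hull of these matrices.

Take nets at scales $\delta_l=2^{-l}G^{-2}$ for $l\ge0$, and link the successive nearest points to $A_\theta$. At level $l\ge1$ there are at most $(G/\delta_l)^{2C_1}$ links, each of norm at most $3\delta_l$. Apply Hanson–Wright to each link with

$$
x_l=u+v+l+2C_1\log(G/\delta_l).
$$

The total failure probability over all $v,l\ge1$ is at most $e^{-u}/2$. Otherwise, the random term of (11) changes along any chain by at most

$$
C\sum_l\delta_lx_l\le CG^{-2}(u+v+\log G)\le\varepsilon u+1.
$$

So the supremum of (11) on each shell exceeds its maximum on the coarsest net by at most $\varepsilon u+2$.

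*Step 3: the coarsest net.* A Gaussian integral gives

$$
Ee^{(1-\varepsilon)\{L_J(\theta)-L_J(\theta^*)\}}=e^{-\sum_l\psi(\log\lambda_l)},\qquad\psi(x)=\tfrac12\{\log(1-\varepsilon+\varepsilon e^x)-\varepsilon x\}.
$$

Since $\psi(0)=\psi'(0)=0$ and $\psi''>0$, we have $\psi(x)\ge c_1\min(|x|,x^2)$ for some $c_1=c_1(\varepsilon)>0$.

Choose $m\ge12C_1/c_1$. The coarsest net then has at most $G^{3C_1}\le e^{C\Lambda+c_1v/2}$ points. By Markov's inequality, the probability that (11) exceeds

$$
(1-\varepsilon)u+C_2\Lambda-c_1v/4-2
$$

somewhere on this net is at most

$$
\exp\{C\Lambda-(1-\varepsilon)C_2\Lambda-(1-\varepsilon)^2u-c_1v/4\}.
$$

For large $C_2$, the sum over $v$ is at most $e^{-(1-\varepsilon)^2u}/2$.

Combining the steps, $L_J(\theta)-L_J(\theta^*)+c_1\Delta/4\le u+C_2\Lambda$ for all $\theta$, except with probability $e^{-(1-\varepsilon)^2u}$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the lemma. ∎

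### C. Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not depend on this section. Together with (4), they give $\mathcal I_*\ge c\sqrt K$ and $P(\hat S=S)\to1$.

Let $J=S\cup\{r,t\}$. On the event $\hat S=S$, optimality gives $L_J(\hat\theta)\ge L_J(\theta^*)$. By Lemma 1, $\Delta(\hat\theta,\theta^*)=O_p(\log K)$. It remains to show, for $\theta$ with support $S$ and $d=\|\vartheta-\vartheta^*\|\ge1/K$, that

$$
\Delta(\theta,\theta^*)\ge c\sqrt K\,d^2. \tag{12}
$$

*Identification.* A nonzero term of the form (6) is determined smoothly by its values at lags $0$ and $1$. The covariance of $f_i$ determines $g_{ii}$, and its covariance with $f_r$ then determines $g_i$. After subtracting known terms, the $(r,r)$, $(r,t)$ and $(t,t)$ covariances determine $g_{rr}$, $g_{rt}$ and $g_{tt}$ in turn.

Thus the map from $\vartheta$ to the covariances at lags $0$ and $1$ has a smooth local left inverse at $\vartheta^*$, and no other parameter has the same image. By compactness, one of these covariances differs from its true value by at least $cd$. By polarization, some $\xi$ of the form $f_j(0)$ or $f_j(0)+f_{j'}(x)$, with $x\in\{0,1\}$, satisfies $|\operatorname{Var}_\theta\xi-\operatorname{Var}_{\theta^*}\xi|\ge cd$.

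*Translation.* Let $\xi_l$ be the translate of $\xi$ by $l\tau$, where $\tau\ge2$. By (6) and the mean value theorem, the covariances of $\xi_l$ and $\xi_{l'}$ under the two parameters differ by at most $Cd\,e^{-c(l-l')^2\tau^2}$. For a large constant $\tau$, the matrix of differences is strongly diagonally dominant. The two variances of $\sum_la_l\xi_l$ then differ by at least $cd|a|^2$, with a sign independent of $a$. Both are at most $C|a|^2$.

At least $c\sqrt K$ translates fit in $[-X,X]$. On a subspace of codimension at most $\kappa'$, Lemma 4 replaces $\sum_la_l\xi_l$ by a linear statistic of the data. This changes each variance by at most $e^{-cK}|a|^2=o(d)|a|^2$. By Courant–Fischer, at least $c\sqrt K-\kappa'$ eigenvalues satisfy $|\lambda_l-1|\ge cd$. Since $d$ is bounded, (12) follows.

*Converse.* Change $\alpha_i$ by $\delta$. Revealing $Z_1,\dots,Z_q$ can only increase the Kullback–Leibler divergence. Given these noises, the change is a mean shift of the target data. In the notation of Section E, the divergence is therefore at most $\frac12\delta^2\operatorname{tr}(\Omega_0^{-1}P_i)$. By (17), this is at most $C\delta^2\sqrt K$.

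For $\delta=2cK^{-1/4}$ with small $c$, Pinsker's inequality bounds the total variation distance by $1/4$. The two error probabilities thus sum to at least $3/4$. ∎

### D. Proof of Theorem 2

Let $\iota_A$ be the logarithm of the true joint density of $y_A$ and $(y_{S\setminus A},y_r,y_t)$ divided by the product of their two marginal densities. Set $\iota_\emptyset=0$. Let $\varrho_l$ be the canonical correlations of these two vectors. Diagonalization gives

$$
\mathcal I_A=-\tfrac12\sum_l\log(1-\varrho_l^2),\qquad \iota_A-\mathcal I_A=\tfrac12\sum_l\varrho_l(z_l^2-z_l'^2),
$$

with independent standard normal $z_l,z_l'$. For $|x|\le1$, Bernoulli's inequality gives $1-x^2\varrho^2\ge(1-\varrho^2)^{x^2}$. Hence

$$
Ee^{x(\iota_A-\mathcal I_A)}=\prod_l(1-x^2\varrho_l^2)^{-1/2}\le e^{x^2\mathcal I_A}. \tag{13}
$$

*Part (i).* Write $\Xi(J)=\sup_\theta L_J(\theta)-L_J(\theta^*)$. For a set $U$ of at most $s$ sources, apply Lemma 1 with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. It gives

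$$
\Xi(U\cup\{r,t\})\le(1+\varepsilon)|U\setminus S|\log q+C\Lambda \tag{14}
$$

except with probability $q^{-|U\setminus S|}e^{-\Lambda}$. At most $2^sq^k$ sets have $|U\setminus S|=k$. So, except with probability $Ce^{-\Lambda}$, (14) holds for all $U$ and $\Xi(\{i\})\le C\Lambda$ for all $i\in S$.

By (13), $P(\iota_A<(1-\delta)\mathcal I_A)\le e^{-\delta^2\mathcal I_A/4}$. Take $\delta=\varepsilon/(2+2\varepsilon)$. For large $C_*$, except with probability $2^se^{-\Lambda}$,

$$
\iota_A\ge(1+\varepsilon/2)\gamma|A|\quad\text{for all }A\subseteq S. \tag{15}
$$

Work on the intersection of these events. Put $A=S\setminus\hat S$ and $A'=\hat S\setminus S$. Form $\theta^\circ$ from $\theta^*$ by giving each source outside $S\cup\hat S$ its fitted marginal parameters. Those sources are independent of all other processes under both $\hat\theta$ and $\theta^\circ$, so they cancel in the likelihood ratio.

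Under $\hat\theta$, the remaining density factorizes into the block $\hat S\cup\{r,t\}$ and the single sources in $A$. Under $\theta^\circ$, it is the product of the corresponding true marginals times $e^{\iota_A}$. Optimality of $\hat\theta$ therefore gives

$$
\gamma(|A'|-|A|)\le L(\hat\theta)-L(\theta^\circ)\le\Xi(\hat S\cup\{r,t\})+\sum_{i\in A}\Xi(\{i\})-\iota_A .
$$

Using (5), (14) and (15), we obtain

$$
C_*\Lambda\big(|A'|+\tfrac\varepsilon2|A|\big)\le C\Lambda,
$$

where $C$ does not depend on $C_*$. For $C_*>2C/\varepsilon$, this forces $A=A'=\emptyset$.

*Part (ii).* Choose $A$ attaining $\mathcal I_*$, and put $n=\lfloor q/|S|\rfloor\ge q/(2s)$. Group each $i\in A$ with $n-1$ non-informative copies that have its design and marginal law. Any leftover sources may be arbitrary copies. Choosing which member of each group is informative gives $n^{|A|}$ laws $P_v$, with distinct informative sets $S_v$.

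Let $P_0$ be the law under which all group members are independent of one another and of the other data, whose law is unchanged. Under $P_v$, the variable $\log(dP_v/dP_0)$ has the law of $\iota_A$. For any rule $\tilde S$ and any $u$,

$$
P_v(\tilde S=S_v)\le P(\iota_A>u)+e^uP_0(\tilde S=S_v).
$$

Take $u=(1-\varepsilon/2)|A|\log q$ and average over $v$. By (13) with $x=\varepsilon/4$, the first term is at most $q^{-\varepsilon^2/16}$. The average of the second is at most $e^un^{-|A|}\le(2s)^sq^{-\varepsilon/2}$. ∎

### E. Proof of Theorem 3

Let $T=\{r,t\}$ if $t$ is rich, and $T=\{r\}$ otherwise. Let $\Omega_0$ and $\Sigma(\omega)$ be the data covariance and spectral matrix of this block when every $\alpha_i$ is zero. Put $h=\mathbf 1^T\Sigma^{-1}\mathbf 1$. Direct inversion gives

$$
h=2\pi\Big\{\frac1{\hat g_{rr}^2}+\frac{(\hat g_{rt}/\hat g_{rr}-1)^2}{\hat g_{tt}^2}\Big\},
$$

without the second term if $T=\{r\}$. In both cases $h(\omega)\asymp e^{b\omega^2}$ on $\mathbb R$.

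At unit amplitude, $g_i*Z_i$ has spectral density $\phi_i(\omega)=\beta_ie^{-\beta_i^2\omega^2}/(4\pi)$. Hence $h\phi_i\asymp e^{\nu_i\omega^2}$. Let $P_i$ be the covariance of this unit-amplitude process on the sites of $T$, and put $P_A=\sum_{i\in A}\alpha_i^2P_i$.

**Upper bounds.** By data processing, $\mathcal I_A$ is at most the information between $Z_A$ and $(y_r,y_t)$ given $Z_{S\setminus A}$. When $t$ is rich, this equals

$$
\mathcal J_A=\tfrac12\log\det(I+\Omega_0^{-1}P_A).
$$

When $N_t\le\kappa$, the chain rule adds to $\mathcal J_A$ at most the entropy of $y_t$ minus that of its noise. This difference is bounded.

For every $k\ge1$ we claim

$$
\mathcal J_A\le\tfrac12\operatorname{tr}(\Omega_0^{-1}P_A),\qquad
\mathcal J_A\le\tfrac k2\log\{1+\lambda_{\max}(\Omega_0^{-1}P_A)\}+C(N_r+N_t)(C/k)^k. \tag{16}
$$

The first bound is $\log(1+x)\le x$. For the second, restrict to weights that annihilate all polynomials of degree less than $k$ on the pooled sites of $T$. This subspace has codimension at most $k$. On it, $P_A$ agrees with the covariance $P_A'$ of the Taylor remainder. By interlacing, the eigenvalues after the first $k$ sum to at most $\operatorname{tr}(\Omega_0^{-1}P_A')$. Equations (8) and (9) bound this trace as claimed.

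Let $(w^l)$ be an $\Omega_0$-orthonormal basis. Treating real and imaginary parts separately gives

$$
\operatorname{tr}(\Omega_0^{-1}P_i)=\int\phi_i\sum_l|\mathbf 1^T\hat w^l|^2\le2\int\phi_i\sup_{w^T\Omega_0w=1}|\mathbf 1^T\hat w|^2 .
$$

Cauchy–Schwarz gives $|\mathbf 1^T\hat w|^2\le h\,\hat w^*\Sigma\hat w$. For $\nu_i\le0$, we combine this with the last two bounds of Lemma 2. For $\nu_i>0$, we use the first bound of Lemma 2 directly. The result is

$$
\operatorname{tr}(\Omega_0^{-1}P_i)\le\begin{cases}C\sqrt K,&\nu_i<0,\\ CK,&\nu_i=0,\\ e^{CK},&\nu_i>0.\end{cases} \tag{17}
$$

The upper bounds follow from (16), with $k=2\lceil K\rceil$ in the third case.

**Lower bounds.** We begin with an entropy estimate.

**Lemma 6** *Let $U(a)$ and $E(a)$ be independent centered Gaussian variables, linear in $a$ on a space of dimension $n$. Suppose $\operatorname{Var}E(a)>0$ and $\operatorname{Var}U(a)\ge R\operatorname{Var}E(a)$ for $a\ne0$. Let $\tilde U(a)$ be a linear statistic of $y_A$, and $\tilde Y(a)$ one of $(y_{S\setminus A},y_r,y_t)$, both linear in $a$. Suppose they approximate $U(a)$ and $U(a)+E(a)$ in $L^2$ within $\eta\operatorname{sd}E(a)$, where $\eta\le1/4$. Then*

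$$
\mathcal I_A\ge\tfrac n2\log(1+R)-4n\eta.
$$

*Proof.* Regard $\tilde U$ and $\tilde Y$ as random vectors. By data processing, and because conditioning reduces entropy,

$$
\mathcal I_A\ge\tfrac12\log\frac{\det\operatorname{Cov}\tilde Y}{\det\operatorname{Cov}(\tilde Y-\tilde U)}.
$$

For $a\neq0$ we have $\operatorname{sd}\tilde Y(a)\ge(1-\eta)\sqrt{1+R}\operatorname{sd}E(a)$ and $0<\operatorname{sd}(\tilde Y-\tilde U)(a)\le(1+2\eta)\operatorname{sd}E(a)$. These bound all $n$ generalized eigenvalues from below, which gives the claim. ∎

Fix a large constant $\Gamma$ and put $v(\omega)=e^{-\Gamma\omega^2}\Sigma(\omega)^{-1}\mathbf 1$. Let $0\le W\le\delta\sqrt K$ and $1\le P\le\delta\sqrt K$, where $\delta$ is a small constant. With $X$ from Lemma 4, define

$$
n=\Big\lfloor\frac{PX}{4\pi}\Big\rfloor,\qquad u_a(\omega)=\cosh(W\omega)\sum_{l=0}^{n-1}a_le^{2\pi\mathrm il\omega/P}\qquad(a\in\mathbb R^n).
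$$

Define measures through their transforms $\hat\mu(\omega)=\int e^{\mathrm i\omega x}d\mu(x)$:

$$
\hat\mu_j=u_av_j\quad(j\in T),\qquad \hat\mu_j=u_a(\mathbf 1^Tv)\,\hat g_j/\hat g_{jj}\quad(j\in S).
$$

The determinant of $\Sigma$ is a single Gaussian function. For large $\Gamma$, each factor multiplying $u_a$ is therefore a bounded linear combination of functions $e^{-\tau\omega^2}$ with $1\le\tau\le C$. The function $\cosh(W\omega)e^{-\tau\omega^2}$ is the transform of the real density

$$
(4\pi\tau)^{-1/2}e^{(W^2-x^2)/(4\tau)}\cos\{Wx/(2\tau)\}.
$$

All shifts $2\pi l/P$ lie in $[0,X/2]$. So each $\mu_j$ has total variation at most $C\sqrt n\,e^{W^2/4}|a|$, of which at most $C\sqrt n\,e^{W^2/4-cK}|a|$ lies outside $[-X,X]$.

Now set

$$
U(a)=\int f_i\,d\mu_i,\qquad E(a)=\sum_{j\in T}\int f_j\,d\mu_j-\sum_{j\in S}\int f_j\,d\mu_j.
$$

All source contributions cancel in $E(a)$, so it depends only on $Z_r,Z_t$ and is independent of $U(a)$. The sum $U(a)+E(a)$ involves only the trends indexed by $T\cup(S\setminus\{i\})$.

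On a subspace of codimension at most $2\kappa'$, Lemma 4 supplies $\tilde U$ and $\tilde Y$ with errors at most $e^{-c_2K}|a|$. Here $c_2>0$ is the same for all sufficiently small $\delta$.

With $\Gamma_0=2\Gamma-b>\max(0,\nu_i)$, the variances are

$$
\operatorname{Var}E(a)\asymp\int|u_a|^2e^{-\Gamma_0\omega^2}d\omega,\qquad
\operatorname{Var}U(a)\asymp\alpha_i^2\int|u_a|^2e^{-(\Gamma_0-\nu_i)\omega^2}d\omega .
$$

Parseval's identity on $[-P/2,P/2]$ gives $\operatorname{Var}E(a)\ge ce^{-\Gamma_0P^2/4}|a|^2\ge e^{-c_2K}|a|^2$ for small $\delta$. Lemma 6 thus applies with $\eta=e^{-c_2K/2}$ and dimension of order $P\sqrt K$. It remains to choose $W$ and $P$.

- **Case $\nu_i<0$.** Take $W=0$ and $P=1$. Applying Parseval on each period gives $\operatorname{Var}E\le C|a|^2$ and $\operatorname{Var}U\ge c\alpha_i^2|a|^2$. So $R=c\alpha_i^2$ is allowed, in dimension of order $\sqrt K$.
- **Case $\nu_i=0$.** Take $W=0$ and $P=\delta\sqrt K$. Again $R=c\alpha_i^2$ is allowed, now in dimension of order $K$.
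- **Case $\nu_i>0$.** Take $W=\delta\sqrt K$ and $P=\delta'W$. Then $\operatorname{Var}E\le Cn\,e^{W^2/\Gamma_0}|a|^2$. Integrating over the period centered at $W/(\Gamma_0-\nu_i)$ gives
$$
\operatorname{Var}U\ge c\alpha_i^2\exp\Big(\frac{W^2}{\Gamma_0-\nu_i}-\frac{\Gamma_0P^2}4\Big)|a|^2 .
$$
For a small constant $\delta'$, we may take $R=\alpha_i^2e^{cK}$, in dimension of order $K$.

Since $|\alpha_i|\le B$, we have $\log(1+c\alpha_i^2)\asymp\alpha_i^2$. All three lower bounds follow. ∎

### F. Proof of Theorem 4

Use the notation of Section E, with $T=\{r,t\}$. All $\phi_i$ with $i\in S$ now equal one function $\phi$, and $h\phi=h_0$. Put $R=h_0\sum_{i\in A}\alpha_i^2$, and fix $0<\delta<1$.

*Upper bound.* The inequality $\phi|\mathbf 1^T\hat w|^2\le h_0\,\hat w^*\Sigma\hat w$ gives $P_A\preceq R\,\Omega_0$. Use (16) with $k=\lfloor(1+\delta)\zeta K\rfloor$. Its last term is $N^{-\delta\zeta+o(1)}$, so

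$$
\mathcal I_A\le\tfrac12(1+\delta)\zeta K\log(1+R)+o(1).
$$

*Lower bound.* Let $k=\lfloor(1-\delta)\zeta K\rfloor$. For $a\in\mathbb R^k$, put

$$
\ell_a(f)=\sum_{l<k}a_lf^{(l)}(0),\qquad\pi_a(\omega)=\sum_{l<k}a_l(\mathrm i\omega)^l.
$$

By homogeneity we may normalize $\int|\pi_a|^2\phi=1$. The vector $v=\phi\,\Sigma^{-1}\mathbf 1$ is constant, and $\mathbf 1^Tv=h_0$. Define

$$
U(a)=h_0\sum_{j\in A}\frac{\alpha_j}{\alpha_{jj}}\ell_a(f_j),\qquad
E(a)=\sum_{j\in T}v_j\ell_a(f_j)-h_0\sum_{j\in S}\frac{\alpha_j}{\alpha_{jj}}\ell_a(f_j).
$$

These are independent, with variances $h_0R$ and $h_0$. Their sum involves only the trends indexed by $T\cup(S\setminus A)$.

The Hermite bound in the proof of Lemma 2 gives $|\pi_a|\le e^{CK}$ on the circle of radius $\sqrt K$. Hence $|a_l|\le e^{CK}K^{-l/2}$. A polynomial of degree less than $2\lceil K\rceil$ that is bounded by one on $[-1,1]$ has coefficients at most $e^{CK}$, by its Chebyshev expansion. Since $l!\le K^l$ for $l<k$, the norm $L_0$ of $\ell_a$ on these polynomials satisfies

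$$
L_0^2\le e^{CK}K^k=N^{(1-\delta)\zeta+o(1)}.
$$

Apply Lemma 3 with degree bound $2\lceil K\rceil$, noting that $\ell_a(T_{2\lceil K\rceil}f_j)=\ell_a(f_j)$. On a subspace of codimension at most $2\kappa'$, this yields $\tilde U$ and $\tilde Y$ with mean square errors at most $N^{-\delta\zeta+o(1)}$. Lemma 6 gives

$$
\mathcal I_A\ge\tfrac12(k-2\kappa')\log(1+R)-o(1).
$$

Since $\delta$ is arbitrary, the theorem follows. ∎
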